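# Superlinear Convergence without Restarts of Optimization Methods with Incomplete Orthogonalization in the Directions of Gradient Difference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two methods that change the metric by incomplete orthogonalization to gradient differences: Shor's r-algorithm (HY_g) and the Hestenes–Stiefel method in the same metric (HY_XS). Neither method imposes a secant equation or is ever restarted. Throughout, the line search is exact and the function is strongly convex with a Lipschitz gradient. Our main result concerns dilation parameters that increase monotonically to infinity, at any speed. In every dimension $n$, both methods then converge from all initial data, and they converge R-superlinearly if the function is $C^2$ near its minimizer. If the Hessian is Lipschitz there, an explicit parameter rule gives R-order at least $2^{1/(8n)}$. For parameters in a compact subset of $(1,\infty)$, we prove global linear convergence of HY_XS and, in the $C^2$ case, an asymptotic rate independent of the function. For a fixed parameter and $C^2$ functions, convergence is R-superlinear for HY_g when $n=2$ and for HY_XS when $n=3$. For HY_g with a fixed parameter, superlinear convergence can fail in every dimension $n\ge3$.

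**Keywords:** space dilation; r-algorithm; conjugate gradient method; superlinear convergence

**MSC:** 90C30

## 1. Introduction

Our subject is the local and global speed of gradient methods for the smooth problem

$$f(x)\to\min,\qquad x\in R^n .$$

With exact line search, the Hestenes–Stiefel conjugate gradient method [1] converges on smooth strongly convex functions [2]. Crowder and Wolfe [3] showed by an example in three variables that, without restarts, its rate can be merely linear. Powell [4] proved that on a convex quadratic, from an arbitrary first descent direction, the method either terminates or converges only linearly.

There are two classical ways to obtain a superlinear rate. One is to restart every $n$ steps [5]. The other is to approximate the Hessian through a secant equation, as quasi-Newton methods do; see [6], and [7] for recent global estimates.

The r-algorithm of Shor and Zhurbenko [8,9] does neither. It dilates the space by a factor $\alpha>1$ along the difference of successive gradients. Its limiting variant $\alpha=\infty$ converges $n$-step quadratically, but its matrix vanishes after $n$ steps and must be reset [9]. For finite $\alpha$, Burke, Lewis and Overton [10] proved linear convergence on quadratics in two variables. Guo and Lewis [11] compared the update with BFGS. Linear estimates for strongly convex functions in any dimension are given in [12,13].

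Krutikov et al. [13] combined this metric with the Hestenes–Stiefel direction. The resulting method, HY_XS, outperformed BFGS in several of their tests. They proved that it coincides with the conjugate gradient method on quadratics. Their abstract also announces linear convergence of HY_XS, but their rate theorems cover only the r-algorithm, which they call HY_g. The exponent in those theorems tends to zero as $\alpha\to\infty$. We know of no superlinear convergence theorem for either method without restarts.

This paper proves the following, for strongly convex functions with a Lipschitz gradient and exact line search.

(1) If the dilation parameters $\alpha_k$ increase monotonically to infinity, both methods converge globally. For $C^2$ functions the rate is R-superlinear. For a Lipschitz Hessian, an explicit choice of $\alpha_k$ gives R-order at least $2^{1/(8n)}$ (Theorem 3).

(2) If $1<\alpha_m\le\alpha_k\le\alpha_M$, then HY_XS converges linearly, with an estimate valid in any linear coordinate system (Theorem 1). For $C^2$ functions its asymptotic rate is at most $\alpha_m^{-1/n}$, whatever the conditioning (Theorem 2).

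(3) For $C^2$ functions, any fixed $\alpha>1$ makes HY_g superlinear when $n=2$ and HY_XS superlinear when $n=3$, the dimension of the Crowder–Wolfe example (Theorem 4). For $n\ge3$ and every fixed $\alpha>1$, HY_g has runs with an exactly linear rate (Theorem 5). Thus the growth of $\alpha_k$ in (1) cannot simply be dropped.

Comparing the trace and determinant of the metric is a classical technique, used in [6,12,13]. The new ingredients are the corrected traces of Sections 3 and 5, the Lyapunov function of Theorem 2, and the counting argument of Section 4.

Section 2 defines the methods. Sections 3, 4 and 5 treat bounded, growing and fixed parameters, respectively. Section 6 gives conclusions.

## 2. Minimization Methods with Incomplete Orthogonalization in the Direction of the Gradient Difference

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Given $x_0$, a symmetric matrix $H_0>0$ and parameters $\alpha_k>1$, both methods use

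$$x_{k+1}=x_k-\gamma_ks_k,\qquad \gamma_k=\arg\min_\gamma f(x_k-\gamma s_k),\tag{1}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)}.\tag{2}$$

Their directions are

$$\text{HY\_g:}\quad s_k=H_kg_k,\qquad\qquad \text{HY\_XS:}\quad s_{k+1}=H_kg_{k+1}-\frac{(H_kg_{k+1},y_k)}{(s_k,y_k)}\,s_k.\tag{3}$$

For HY_XS we allow any $s_0$ with $(s_0,g_0)>0$, including the choice $s_0=H_0g_0$ of [13]. Exact search gives $(s_k,g_{k+1})=0$, and hence $(s_k,g_k)>0$ for all $k$. We consider only runs with $g_k\ne0$ for all $k$, since otherwise the minimizer has been found.

Both methods are invariant under $x\mapsto Px$, $s\mapsto Ps$, $g\mapsto P^{-T}g$, $H\mapsto PHP^T$ for nonsingular $P$, as substitution in (1)–(3) shows. We may therefore choose coordinates freely. We always place the minimizer at $x^*=0$.

Let $Sp$ denote the trace, let $\|z\|_A^2=(z,Az)$, and put

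$$A_k=H_k^{-1},\quad T_k=Sp\,A_k,\quad w_k=\frac{\|y_k\|^2}{\|y_k\|_{H_k}^2},\quad v_k=\frac{A_ks_k}{\|s_k\|_{A_k}},\quad \delta_k=f(x_k)-f(x^*).$$

Inverting (2) gives

$$A_{k+1}=A_k+(\alpha_k^2-1)\frac{y_ky_k^T}{\|y_k\|^2_{H_k}},\quad T_{k+1}=T_k+(\alpha_k^2-1)w_k,\quad \det A_{k+1}=\alpha_k^2\det A_k.\tag{4}$$

**Condition 1.** The function $f$ is strongly convex with constant $\rho>0$, and its gradient is Lipschitz with constant $L$. We write $\kappa=L/\rho$.

The standard inequalities for this class [14] give

$$\tfrac\rho2\|x_k\|^2\le\delta_k\le\tfrac L2\|x_k\|^2,\qquad 2\rho\delta_k\le\|g_k\|^2\le2L\delta_k,\qquad (g_k,x_k)\ge\delta_k,\tag{5}$$

$$\|y_k\|^2\le2L(\delta_k-\delta_{k+1}),\qquad |(y_k,s_k)|\ge\|y_k\|\,\|s_k\|/\sqrt\kappa .\tag{6}$$

The first inequality in (6) uses $(s_k,g_{k+1})=0$. For the second, put $d_k=x_{k+1}-x_k$ and multiply $(y_k,d_k)\ge\|y_k\|^2/L$ by $(y_k,d_k)\ge\rho\|d_k\|^2$.

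**Condition 2.** The function $f$ is twice continuously differentiable near $x^*$.

Under Conditions 1 and 2, *normal coordinates* are those in which $\nabla^2f(0)=I$. If $\delta_k\to0$, the numbers

$$\varepsilon_k=\max\{\|\nabla^2f(x)-I\|:\ f(x)\le f(x_k)\}$$

are defined for large $k$ and decrease to zero. When $\varepsilon_k\le1/3$,

$$\begin{gathered}\|g_k-x_k\|\le\varepsilon_k\|x_k\|,\qquad \|y_k-d_k\|\le\varepsilon_k\|d_k\|,\\ |(d_k,x_{k+1})|\le\varepsilon_k\|d_k\|\|x_{k+1}\|,\qquad |(y_k,x_{k+1})|\le3\varepsilon_k\|y_k\|\|x_{k+1}\|.\end{gathered}\tag{7}$$

The first line follows by integrating the Hessian. The second follows from the first and $(d_k,g_{k+1})=0$.

Convergence is *R-superlinear* if $\delta_k^{1/k}\to0$ and *Q-superlinear* if $\delta_{k+1}/\delta_k\to0$. By (5), the same definitions with $\|x_k\|$ in place of $\delta_k$ are equivalent.

The next lemma shows that the change of direction in HY_XS is a rotation of $v_k$.

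**Lemma 1.** *Let Condition 1 hold. For both methods,*

$$\|v_k\|^2\le T_k,\qquad \|s_k\|_{A_k}\le\|v_k\|\|s_k\|,\qquad w_k\le\kappa\|v_k\|^2.\tag{8}$$

*For HY_XS, let $p_k$ be the Euclidean distance from $v_k$ to the line spanned by $g_{k+1}$. There are $b_k$ and $c_k>0$ with $b_k^2+c_k^2=1$ such that*

$$v_{k+1}=c_k\frac{g_{k+1}}{\|g_{k+1}\|_{H_k}}+b_kv_k,\qquad w_k\le\kappa c_k^2p_k^2.\tag{9}$$

**Proof of Lemma 1.** The first two inequalities in (8) follow from $A_k^2\le T_kA_k$ and $\|s_k\|_{A_k}=(v_k,s_k)$. The third follows from (6) and $|(y_k,s_k)|\le\|y_k\|_{H_k}\|s_k\|_{A_k}$.

For HY_XS we have $(s_{k+1},y_k)=0$, so $A_{k+1}s_{k+1}=A_ks_{k+1}$. Work in the inner product defined by $H_k$. The vectors $\bar g=g_{k+1}/\|g_{k+1}\|_{H_k}$ and $v_k$ are orthonormal. By (3), $v_{k+1}$ is a unit vector in their plane with a positive $\bar g$-coordinate. This proves the first part of (9).

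Since $y_k$ is orthogonal to $v_{k+1}$, its projection on this plane is $t(c_kv_k-b_k\bar g)$ with $|t|\le\|y_k\|_{H_k}$. Taking the product with $v_k$ gives

$$|(y_k,s_k)|\le c_k\|y_k\|_{H_k}\|s_k\|_{A_k}.$$

Finally, $(s_k,g_{k+1})=0$ gives $\|s_k\|_{A_k}=(v_k,s_k)\le p_k\|s_k\|$. Applying (6) completes the proof. □

## 3. Properties and Convergence Rate of the Hestenes–Stiefel Method with Incomplete Orthogonalization

The analysis of HY_g in [13] rests on $(g_{k+1},H_kg_k)=0$, which can fail for HY_XS. We use (9) instead: each increase of the trace is offset by a decrease of $p_k$.

**Theorem 1.** *Let Condition 1 hold and let $1<\alpha_m\le\alpha_k\le\alpha_M$. Let $m_0$ and $M_0$ be the smallest and largest eigenvalues of $H_0$, and put $K=\kappa(\alpha_M^2-1)$. Then HY_XS satisfies*

$$\delta_k\le\delta_0\exp\Big\{-\frac{k\,\ln^2\alpha_m}{4n^2\kappa^2(\alpha_M^2-1)}\Big\}\qquad\text{for}\quad k\ge\frac{n\ln\big((1+K)M_0/m_0\big)}{\ln\alpha_m}.$$

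*The constants $\kappa,m_0,M_0$ may be computed in any linear coordinate system.*

**Proof of Theorem 1.** Put $\Phi_k=T_k+Kp_k^2$ and $l_k=\ln(\delta_k/\delta_{k+1})$. By (4) and (9),

$$T_{k+1}+Kb_k^2p_k^2\le\Phi_k.$$

By (9), $v_{k+1}=tg_{k+1}+v^\perp$, where $v^\perp\perp g_{k+1}$ and $\|v^\perp\|=|b_k|p_k$. By (8), $|t|\|g_{k+1}\|\le\sqrt{T_{k+1}}$. Also, (5) and (6) give $\|y_{k+1}\|^2\le\kappa l_{k+1}\|g_{k+1}\|^2$. Hence

$$p_{k+1}\le\|v_{k+1}-tg_{k+2}\|\le|b_k|p_k+\sqrt{\kappa l_{k+1}T_{k+1}}.$$

The triangle inequality in $R^2$ now yields

$$\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}\,\big(1+\sqrt{K\kappa l_{k+1}}\big).$$

We have $\Phi_0\le(1+K)n/m_0$. The inequality between the arithmetic and geometric means gives $\Phi_{k-1}\ge T_k\ge n\alpha_m^{2k/n}/M_0$. Therefore

$$\frac{2k}n\ln\alpha_m-\ln\frac{(1+K)M_0}{m_0}\le2\sqrt{K\kappa}\sum_{j=1}^{k-1}\sqrt{l_j}\le2\sqrt{K\kappa\,k\ln(\delta_0/\delta_k)}.$$

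For the stated $k$, the left side is at least $(k/n)\ln\alpha_m$. Squaring proves the estimate. □

Near a smooth minimum, the rate no longer depends on the function.

**Theorem 2.** *Let Conditions 1 and 2 hold and let $1<\alpha_m\le\alpha_k\le\alpha_M$. Then HY_XS satisfies*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\alpha_m^{-1/n}.$$

**Proof of Theorem 2.** Use normal coordinates. By Theorem 1, $\varepsilon_k\to0$, and we take $k$ large. Write $\|v\wedge x\|^2=\|v\|^2\|x\|^2-(v,x)^2$. For fixed $x$, the quantity $\|v\wedge x\|$ is a seminorm in $v$. Define

$$Z_k=\|x_k\|_{A_k}^2+\|v_k\wedge x_k\|^2,\qquad Z_k'=\|x_{k+1}\|_{A_k}^2+\|v_k\wedge x_{k+1}\|^2.$$

Since $(v_k,x)^2\le\|x\|_{A_k}^2$, we have $Z_k\ge\|v_k\|^2\|x_k\|^2$ and $Z_k'\ge\|v_k\|^2\|x_{k+1}\|^2$.

The matrix $A_k-v_kv_k^T$ annihilates $s_k$. Also, (7) gives $\|x_k\|^2\ge(1-\varepsilon_k^2)\|x_{k+1}\|^2$. Thus

$$Z_k'-Z_k=\|v_k\|^2\big(\|x_{k+1}\|^2-\|x_k\|^2\big)\le\varepsilon_k^2Z_k'.$$

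Now put $x=x_{k+1}$ and $g=g_{k+1}$. By (4), (7) and (8),

$$\|x\|_{A_{k+1}}^2\le\|x\|_{A_k}^2+9\kappa\alpha_M^2\varepsilon_k^2Z_k'.$$

Moreover,

$$\|g\wedge x\|\le\varepsilon_k\|x\|^2\le2\varepsilon_k(g,x)\le2\varepsilon_k\|g\|_{H_k}\|x\|_{A_k}.$$

Hence (9) gives $\|v_{k+1}\wedge x\|\le\|v_k\wedge x\|+2\varepsilon_k\sqrt{Z_k'}$.

Together these estimates give $Z_{k+1}\le(1+O(\varepsilon_k))Z_k$, so $\max_{j\le k}Z_j\le e^{o(k)}$. For $j\le k$ we have $w_j\le\kappa Z_j/\|x_j\|^2\le\kappa LZ_j/(2\delta_k)$. Summing in (4),

$$n\alpha_m^{2k/n}(\det A_0)^{1/n}\le T_k\le e^{o(k)}/\delta_k .$$

The assertion follows from (5). □

## 4. Acceleration Properties with a Growing Dilation Parameter

In this section the method is either HY_g or HY_XS, and Condition 1 holds. The letters $C,C_0,C_1,\dots$ denote positive constants depending only on $n,\rho,L$, unless stated otherwise.

One step can multiply $T_k$ by $\alpha_k^2$. We show that several consecutive steps cannot each do so unless the function decreases substantially. Since every step multiplies the determinant by $\alpha_k^2$, such decreases must be frequent.

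The estimates have to be uniform in $\alpha_k$. For this purpose we replace the error $x_j$ by a vector on which the dilation has no effect. Fix an index $i$ and define

$$z_i=x_i,\qquad z_{j+1}=\Pi_jz_j,\qquad \Pi_j=I-\frac{s_jy_j^T}{(y_j,s_j)}.$$

By construction and by (6),

$$(y_j,z_{j+1})=0,\qquad \|\Pi_j-I\|\le\sqrt\kappa.\tag{10}$$

**Lemma 2.** *There are constants $q\in[1/2,1)$, $C_0$ and $C_1$, depending only on $n,\rho,L$, such that for $i\le j\le i+8n$ the inequalities*

$$(g_j,z_j)\ge\delta_j/2,\qquad \|z_j\|^2\le C_0\delta_j\tag{11}$$

*hold in each of the following cases:*

*(a) $\delta_j\ge q\delta_i$;*

*(b) Condition 2 holds, the coordinates are normal, $\varepsilon_i\le1/3$, and $\delta_j\ge C_1\varepsilon_i^2\delta_i$.*

**Proof of Lemma 2.** (a) By (5) and (10), $\|z_l\|\le C\sqrt{\delta_i}$ for $i\le l\le j$. This gives the second inequality in (11).

The difference $z_{l+1}-z_l$ is parallel to $s_l$, and hence orthogonal to $g_{l+1}$. Thus $(g_{l+1},z_{l+1})=(g_l,z_l)+(y_l,z_l)$. For $l<j$, (6) gives $\|y_l\|^2\le2L(1-q)\delta_i$. It follows that

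$$(g_j,z_j)\ge\delta_i\big(1-C\sqrt{1-q}\,\big),$$

and it suffices to take $q$ close to one.

(b) Since $\Pi_ls_l=0$, we have $\Pi_lx_l=\Pi_lx_{l+1}$. Therefore

$$z_{l+1}-x_{l+1}=\Pi_l(z_l-x_l)-s_l\frac{(y_l,x_{l+1})}{(y_l,s_l)}.$$

By (6) and (7), the last term has norm at most $3\sqrt\kappa\,\varepsilon_i\|x_{l+1}\|$. Hence $\|z_j-x_j\|\le C\varepsilon_i\sqrt{\delta_i}\le C\sqrt{\delta_j/C_1}$. For large $C_1$, (11) follows from (5). □

Put

$$a_k=\ln\alpha_k^2,\qquad D_k=n\ln T_k-\ln\det A_k\ge0 .$$

The next lemma shows that a long interval with little progress lowers $D_k/a_k$.

**Lemma 3.** *Let the sequence $\alpha_k$ be nondecreasing and let $1\le m\le8n$. Suppose that (11) holds and $\delta_j\ge\alpha_i^{-2}\delta_i$ for all $i\le j<i+m$. Then*

$$m\le\frac{D_i}{a_i}-\frac{D_{i+m}}{a_{i+m}}+3n+\frac{C_2}{a_i}.\tag{12}$$

**Proof of Lemma 3.** *Step 1: a bound on $w_j$.* Put $R_j=\|z_j\|_{A_j}$ and $E_j=R_j+\|v_j\|\sqrt{\delta_j}$. By (5) and (8), $E_i^2\le CT_i\delta_i$.

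Let $i\le j<i+m-1$. Using (4), (8), (10) and (11),

$$R_{j+1}=\|z_{j+1}\|_{A_j}\le R_j+\sqrt\kappa\,\|v_j\|\|z_j\|\le CE_j.$$

For both $H=H_j$ and $H=H_{j+1}$ we have $\delta_{j+1}/2\le(g_{j+1},z_{j+1})\le\|g_{j+1}\|_HR_{j+1}$. With (5), this gives

$$\sqrt{\delta_{j+1}}\,\frac{\|g_{j+1}\|}{\|g_{j+1}\|_H}\le2\sqrt{2L}\,R_{j+1}.$$

For HY_g, $v_{j+1}=g_{j+1}/\|g_{j+1}\|_{H_{j+1}}$. For HY_XS, $v_{j+1}$ is given by (9). In both cases $E_{j+1}\le CE_j$. Since $m\le8n$, (8) yields

$$w_j\le\kappa E_j^2/\delta_j\le W:=C_3T_i\alpha_i^2,\qquad i\le j<i+m,$$

where we take $C_3\ge1$.

*Step 2: an upper bound on $D_{i+m}$.* By (4) and Step 1, $T_{i+m}\le CT_i\alpha_i^2\alpha_{i+m}^2$. Also, $\ln\det A_{i+m}\ge\ln\det A_i+ma_i$. For sufficiently large $C_2$, therefore,

$$D_{i+m}\le na_{i+m}+X,\qquad X:=D_i+(2n-m)a_i+C_2.\tag{13}$$

*Step 3: $X\ge0$.* Put $\tau=1/(W\alpha_i^2)$. The scalar inequality $h^2/(h+\tau)\ge h-\tau$ for $h>0$ gives $H_j(H_j+\tau I)^{-1}H_j\ge H_j-\tau I$. By (2), for $i\le j<i+m$,

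$$\frac{\det(H_{j+1}+\tau I)}{\det(H_j+\tau I)}=1-(1-\alpha_j^{-2})\frac{\big(H_jy_j,(H_j+\tau I)^{-1}H_jy_j\big)}{(y_j,H_jy_j)}\le\alpha_j^{-2}+\tau w_j\le2\alpha_i^{-2}.$$

Since $H_i\ge I/T_i\ge\tau I$, we obtain

$$\tau^n\le\det(H_{i+m}+\tau I)\le(2\alpha_i^{-2})^m\,2^n\det H_i.$$

Taking logarithms gives $ma_i\le D_i+2na_i+C$. Thus $X\ge0$ if $C_2$ is large enough.

Finally, divide (13) by $a_{i+m}\ge a_i$. Since $X\ge0$, we get $D_{i+m}/a_{i+m}\le n+X/a_i$, which is (12). □

We now prove the main result. The parameters $\alpha_k$ may be fixed in advance or chosen during the run.

**Theorem 3.** *Let Condition 1 hold, and let $1<\alpha_0\le\alpha_1\le\cdots$ with $\alpha_k\to\infty$. For HY_g and HY_XS, from any initial data, the following hold.*

*(a) $\delta_k=O(q^{k/(8n)})$, where $q<1$ depends only on $n,\rho,L$.*

*(b) Under Condition 2, convergence is R-superlinear.*

*(c) Suppose in addition that $\nabla^2f$ is Lipschitz near $x^*$ and $\inf_k\alpha_k\|g_k\|>0$. Then there is $c>0$ such that, for all large $k$,*

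$$\delta_k\le\exp\big(-c\,2^{k/(8n)}\big).$$

**Proof of Theorem 3.** Suppose that for all large $i$ we have numbers $q_i\in[\alpha_i^{-2},1)$ such that (11) holds whenever $i\le j\le i+8n$ and $\delta_j\ge q_i\delta_i$. Choose a large $k_0$ with $a_{k_0}\ge C_2/n$. Given $k_r$, let $k_{r+1}$ be the first $j>k_r$ for which

$$\delta_j<q_{k_r}\delta_{k_r}\qquad\text{or}\qquad j=k_r+8n.$$

Call the interval $[k_r,k_{r+1}]$ *productive* if the first alternative holds.

Lemma 3 applies to every one of these intervals. Summing (12) gives

$$k_r-k_0\le D_{k_0}/a_{k_0}+4nr.$$

An unproductive interval has length $8n$, so at most $(k_r-k_0)/(8n)$ of the first $r$ intervals are unproductive. Consequently,

$$\text{at least }\ \frac k{8n}-O(1)\ \text{ productive intervals end by iteration }k.\tag{14}$$

(a) By Lemma 2(a), we may take $q_i=q$ for large $i$. Since $\delta_k$ is decreasing, (14) proves the claim.

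(b) Pass to normal coordinates. By part (a), $\varepsilon_i\to0$. By Lemma 2(b), we may take $q_i=\max\{\alpha_i^{-2},C_1\varepsilon_i^2\}$. These numbers tend to zero, so (14) gives $\delta_k^{1/k}\to0$.

(c) By (5), the numbers in (b) now satisfy $q_i\le C'\delta_i$, where $C'$ may depend on $f$ and on the run. Take $k_0$ so large that $C'\delta_{k_0}\le1/2$. On a productive interval, $C'\delta_{k_{r+1}}\le(C'\delta_{k_r})^2$. Now apply (14). □

An explicit rule satisfying the parameter assumptions of (c) is

$$\alpha_0>1,\qquad \alpha_k=\max\{\alpha_{k-1},\ \|g_0\|/\|g_k\|\}.$$

Only $\alpha_k\to\infty$ needs checking. If the sequence were bounded, then $g_k\to0$ by Theorem 1 for HY_XS. The same holds for HY_g by [13, Theorem 2], which gives linear convergence under Condition 1 when $1<\alpha_m\le\alpha_k\le\alpha_M$. But $g_k\to0$ makes the sequence unbounded, a contradiction.

## 5. Acceleration Properties with a Fixed Dilation Parameter

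In low dimensions the parameter need not grow. The reason is that multiplication by the metric increases a Rayleigh quotient by a definite amount.

**Lemma 4.** *Let $B$ be a symmetric positive definite operator on a Euclidean plane. Let $e$ be a unit vector and $u=Be/\|Be\|$. Then*

$$(u,Bu)=(e,Be)+Sp\,B\cdot\sin^2\angle(e,u).$$

**Proof of Lemma 4.** Choose an orthonormal basis with $e=(1,0)$ and $u=(\cos\theta,\sin\theta)$. Then $B_{12}=B_{11}\tan\theta$. Substituting gives $(u,Bu)=B_{11}+(B_{11}+B_{22})\sin^2\theta$. □

**Theorem 4.** *Let Conditions 1 and 2 hold, let $\alpha_k=\alpha>1$, and let the initial data be arbitrary.*

*(a) For $n=2$, HY_g converges R-superlinearly. If $\nabla^2f$ is Lipschitz near $x^*$, it converges Q-superlinearly.*

*(b) For $n=3$, HY_XS converges R-superlinearly. If $f$ is quadratic, it converges Q-superlinearly.*

**Proof of Theorem 4.** Use normal coordinates. Both methods converge linearly, by Theorem 1 and [13, Theorem 2], so $\varepsilon_k\to0$. We discard finitely many initial iterations. In this proof, constants may depend on $f$, $\alpha$ and the run. Put

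$$u_k=\frac{s_k}{\|s_k\|},\quad e_k=\frac{g_{k+1}}{\|g_{k+1}\|},\quad r_k=\frac{\|g_{k+2}\|}{\|g_{k+1}\|},\quad t_k=Sp\,H_k,\quad h_k=(u_k,H_ku_k).$$

Then $u_k\perp e_k$, $r_k^2\le\kappa$ and $\delta_{k+2}/\delta_{k+1}\le\kappa r_k^2$. By (7), $-y_k/\|y_k\|=u_k+O(\varepsilon_k)$. Combining this with $g_{k+1}=g_{k+2}-y_{k+1}$ and with (2) gives

$$\sin\angle(e_k,u_{k+1})=r_k+O(\varepsilon_k),\qquad (u_k,H_{k+1}u_k)=\alpha^{-2}h_k+O(\varepsilon_kt_k).\tag{15}$$

We also use $\alpha^{-2}H_k\le H_{k+1}\le H_k$.

(a) Put $\lambda=1/\alpha$ and $\Psi_k=t_k-(1-\lambda)h_k$, so that $\lambda t_k\le\Psi_k\le t_k$. Since $\det H_k=\lambda^{2k}\det H_0$, we have $\Psi_k\ge c\lambda^k$ for some $c>0$.

Apply Lemma 4 to $H_{k+1}$ and $e_k$, and compute the trace in the basis $u_k,e_k$:

$$\Psi_{k+1}=(u_k,H_{k+1}u_k)+\lambda(e_k,H_{k+1}e_k)-(1-\lambda)t_{k+1}\sin^2\angle(e_k,u_{k+1}).$$

By (15), the first two terms total at most

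$$\lambda^2h_k+\lambda(t_k-h_k)+O(\varepsilon_kt_k)=\lambda\Psi_k+O(\varepsilon_kt_k).$$

Thus $\Psi_{k+1}\le\lambda\Psi_k\exp(C\varepsilon_k-cr_k^2)$. The lower bound on $\Psi_k$ now implies

$$\sum_{k<N}r_k^2\le C\Big(1+\sum_{k<N}\varepsilon_k\Big)=o(N).$$

The inequality between the arithmetic and geometric means gives $\delta_N^{1/N}\to0$. If the Hessian is Lipschitz, linear convergence gives $\sum\varepsilon_k<\infty$, so $r_k\to0$.

(b) Put $\lambda=\alpha^{-2/3}$ and

$$\Psi_k=t_k-(1-\lambda^2)h_k-(1-\lambda)(e_k,H_ke_k).$$

Then $\lambda^2t_k\le\Psi_k\le t_k$. Since $\det H_k=\lambda^{3k}\det H_0$, again $\Psi_k\ge c\lambda^k$.

Let $B=\Pi_kH_k\Pi_k^T$, with $\Pi_k$ as in Section 4. This matrix annihilates $y_k$ and is positive definite on the plane $y_k^\perp$. Since $\Pi_k^Tg_{k+1}=g_{k+1}$, formula (3) says that $s_{k+1}=Bg_{k+1}$. We also have

$$\Pi_k=I-u_ku_k^T+O(\varepsilon_k),\qquad (u_k,u_{k+1})=O(\varepsilon_k).$$

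Apply Lemma 4 to $B$ and the normalized projection of $e_k$ on $y_k^\perp$, which equals $e_k+O(\varepsilon_k)$. The result is

$$(u_{k+1},H_ku_{k+1})=(e_k,H_ke_k)+(t_k-h_k)r_k^2+O(\varepsilon_kt_k).\tag{16}$$

Call $k$ *exceptional* if $r_k^2<\varepsilon_k$. For such $k$ we use only the bound $\Psi_{k+1}\le t_k\le\lambda^{-2}\Psi_k$.

Let $k$ be nonexceptional. Since $(u_k,g_{k+2})=(u_k,y_{k+1})=O(\varepsilon_k)\|g_{k+1}\|$, we have $(u_k,e_{k+1})=O(\sqrt{\varepsilon_k})$. Hence $u_k,u_{k+1},e_{k+1}$ form an orthonormal basis up to $O(\sqrt{\varepsilon_k})$. Write $h'=(u_{k+1},H_ku_{k+1})$. Computing traces in this basis and using (15) and (16),

$$\begin{aligned}\Psi_{k+1}&\le\lambda^3h_k+\lambda^2h'+\lambda(t_k-h_k-h')+O(\sqrt{\varepsilon_k}\,t_k)\\&=\lambda\Psi_k-\lambda(1-\lambda)(t_k-h_k)r_k^2+O(\sqrt{\varepsilon_k}\,t_k).\end{aligned}\tag{17}$$

Of any two consecutive large indices, at least one satisfies

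$$t_k-h_k\ge\lambda^3t_k/3.\tag{18}$$

Indeed, if (18) fails for $k$, then $h_k>2t_k/3$. Since $y_k\perp u_{k+1}$,

$$t_{k+1}-h_{k+1}\ge\frac{(y_k,H_{k+1}y_k)}{\|y_k\|^2}=\lambda^3h_k+O(\varepsilon_kt_k)\ge\lambda^3t_{k+1}/3.$$

Let $X_N$ be the number of exceptional indices below $N$. Let $J_N$ be the set of nonexceptional indices below $N$ that satisfy (18). Multiplying the bounds on $\Psi_{k+1}/(\lambda\Psi_k)$ and using $\Psi_N\ge c\lambda^N$ gives

$$\sum_{k\in J_N}r_k^2\le CX_N+o(N),\qquad |J_N|\ge N/2-X_N-O(1).$$

Suppose that convergence is not R-superlinear. Then $\ln(\delta_0/\delta_{N+1})=O(N)$ along an infinite sequence of indices $N$. An exceptional index satisfies $\delta_{k+2}/\delta_{k+1}\le\kappa\varepsilon_k$, and $\varepsilon_k\to0$. Therefore $X_N=o(N)$ along this sequence. The mean of $r_k^2$ over $J_N$ then tends to zero, and

$$\delta_{N+1}\le\delta_0\prod_{k\in J_N}\kappa r_k^2\le\delta_0\,(o(1))^{N/3}.$$

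This is a contradiction.

For a quadratic, $\varepsilon_k=0$ and no index is exceptional. Then (17) gives $t_k\le C\lambda^k$. Together with $\det H_k=\lambda^{3k}\det H_0$, this shows that all eigenvalues of $H_k$ are comparable to $\lambda^k$. Hence $t_k-h_k\ge ct_k$ for all $k$, and (17) gives $\sum r_k^2<\infty$. □

The dimension restriction in Theorem 4(a) is sharp.

**Theorem 5.** *Let $n\ge3$, $\alpha_k=\alpha>1$ and $f(x)=\|x\|^2/2$. There are $x_0\ne0$, $H_0>0$ and $\tau\in(0,1)$ such that HY_g satisfies $\|x_k\|=\tau^k\|x_0\|$ for all $k$.*

**Proof of Theorem 5.** It suffices to treat $n=3$, since a block diagonal $H_0$ embeds the run in higher dimensions. We construct a run that repeats itself after one step, up to rotation and scaling.

*Step 1: choice of parameters.* Put $\lambda=\alpha^{-2/3}$ and $S=1+\lambda+\lambda^2$. For $0\le\tau\le1$ and $-1\le d<0$, write $m=\tau+d+\tau d$ and

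$$F_1=\lambda m(1+\lambda+\tau^2d)-S\big((1+\lambda)\tau+d\big),$$

$$F_2=m\big(\lambda^2+\lambda(1+\lambda)\tau^2d\big)-S\tau\big(\lambda\tau+(1+\lambda)d\big).$$

We have $F_1=-d>0$ at $\tau=0$ and $F_1<0$ at $\tau=1$. Moreover,

$$\partial F_1/\partial\tau\le2\lambda(1+d+d^2)-S(1+\lambda)\le2\lambda-S(1+\lambda)<0.$$

Thus $F_1=0$ defines a continuous function $\tau(d)\in(0,1)$.

As $d\to0$, we have $\tau(d)=-d/\big((1+\lambda)(1+\lambda^2)\big)+O(d^2)$. Hence $F_2=\lambda^2(\tau+d)+O(d^2)<0$ for small $|d|$. At $d=-1$, the equation $F_1=0$ reads $S(1+\lambda)\tau=1+\lambda\tau^2$, which gives $F_2=(1-\lambda^2)(1+\lambda\tau^2)>0$. We can therefore fix $\tau\in(0,1)$ and $d\in(-1,0)$ with $F_1=F_2=0$.

*Step 2: the rotation.* Define

$$P(z)=(1-\tau z)(1-dz)-z(z-\tau)(z-d)=1-mz+mz^2-z^3,\qquad G(z)=\frac{z(z-\tau)(z-d)}{P(z)}.$$

Since $P(z)=(1-z)\big(1+(1-m)z+z^2\big)$ and $|m|<1$, the polynomial $P$ has three distinct zeros on the unit circle.

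We have $G=b/(1-b)$, where

$$b(z)=\frac{z(z-\tau)(z-d)}{(1-\tau z)(1-dz)}$$

has modulus less than one in the open unit disk. So $\operatorname{Re}(1+2G)>0$ there, and $G(0)=0$. By the Herglotz representation theorem, the Taylor coefficients of $G$ of order $j\ge1$ are the moments of a probability measure on the circle. This measure is invariant under conjugation and is supported exactly on the zeros of $P$.

Consequently there are a real orthogonal $3\times3$ matrix $U$, with these zeros as eigenvalues, and a unit cyclic vector $u$ such that

$$G(z)=\sum_{j\ge1}(u,U^ju)z^j.$$

Put $\theta=(1-\tau^2d/\lambda^2)/(1-\lambda^3)>0$. Comparing coefficients shows that $F_1=F_2=0$ is equivalent to the identity

$$(z-\tau)(z-\tau/\lambda)(z-d/\lambda)=\theta P(\lambda z)-(1+\theta\lambda^3)P(z).$$

At each zero of $P$ this gives $(1-\tau/z)G(\lambda z)=\lambda^3\theta$. These zeros are also the eigenvalues of $U^{-1}$, so

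$$(I-\tau U)\,G(\lambda U^{-1})=\lambda^3\theta I.\tag{19}$$

*Step 3: the run.* Take

$$x_0=(I-\tau U)^{-1}u,\qquad A_0=\sum_{j\ge1}\lambda^jU^{-j}uu^TU^j>0.$$

By (19), $A_0u=G(\lambda U^{-1})u=\lambda^3\theta x_0$, so $s_0=H_0x_0$ is parallel to $u$. Next, $x_0-u=\tau Ux_0$ and $(u,\tau Ux_0)=G(\tau)=0$. The exact line search therefore gives $x_1=\tau Ux_0$ and $y_0=-u$.

The matrix $A_0+uu^T=\lambda^{-1}UA_0U^T$ has determinant $\alpha^2\det A_0$. By (4), it equals $A_1$. The function $f$ is invariant under rotations, and HY_g on $f$ commutes with scaling of $x$ and is unaffected by scaling of $H$. By induction, $x_k=\tau^kU^kx_0$. □

## 6. Conclusions

For strongly convex $C^2$ functions with a Lipschitz gradient, incomplete orthogonalization with exact line search gives global superlinear convergence without restarts or a secant equation. It suffices to let the dilation parameter increase monotonically to infinity. This holds in every dimension, both for the r-algorithm and for the Hestenes–Stiefel method of [13].

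With a fixed parameter, the r-algorithm is superlinear from all initial data in two variables, but not in three or more. HY_XS with a fixed parameter is superlinear in three variables, and in every dimension its asymptotic rate is at most $\alpha^{-1/n}$. Whether it is superlinear with a fixed parameter for $n\ge4$ is not settled here. All results assume exact line search and exact arithmetic.
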